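\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\qc}[1]{\mathbin{\overset{#1}{\frown}_q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Parity and Mirror Symmetry in Double $q$-Wigner Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kemp and Miyagawa proved a Fourth Moment Theorem for sums of two $q$-Wigner integrals of orders $m<n$ of opposite parities, with $0\le q<1$. For $q\neq0$ they assumed fully symmetric kernels, and left open the case of mirror symmetric kernels, that is, of general selfadjoint integrals. We study how far the theorem extends to that case. For every $0<|q|<1$ we construct mirror symmetric counterexamples whenever $m$ and $n$ have the same parity, and also whenever $q<0$ and $m$ is odd. In particular, for these kernels and $q\ne0$, the theorem fails on every set of three or more orders. Conversely, we prove the theorem for all other pairs $(m,n)$, provided that $-\frac14<q\le\frac12$ or that $m$ exceeds a constant depending only on $q$. For each $q\in(\frac12,1)$, at most finitely many pairs are left undecided.
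\end{abstract}

\maketitle

\section{Introduction}

A multiple Wiener--It\^o integral of fixed order is close to Gaussian as soon as its second and fourth moments are close to the Gaussian ones. This is the Fourth Moment Theorem of Nualart and Peccati \cite{NP05}. It has a counterpart for each of the $q$-Brownian motions of Bo\.zejko and Speicher \cite{BS91} with $0\le q<1$, which interpolate between free Brownian motion ($q=0$) and the classical one ($q=1$). Kemp, Nourdin, Peccati and Speicher \cite{KNPS12} treated $q=0$. Deya, Noreddine and Nourdin \cite{DNN13} treated $q\in[0,1]$, where the limit in the chaos of order $n$ is $q^{n^2}$-Gaussian.

These two results make different assumptions on the kernels. Write $I_q(f)$ for the $q$-Wigner integral of $f\in L^2(\mathbb{R}_+^n)$. This operator is selfadjoint exactly when $f$ is {\bf mirror symmetric}, meaning that $f(t_1,\ldots,t_n)=\overline{f(t_n,\ldots,t_1)}$. The free theorem needs nothing more. The theorem of \cite{DNN13} asks that $f$ be {\bf fully symmetric}, that is, real and invariant under all permutations of its variables.

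Sums of two integrals were first considered by Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS25}, who proved the classical theorem for two orders of opposite parities. Kemp and Miyagawa \cite{KM25} then obtained the free and $q$-deformed versions. To state them, fix $1\le m<n$ and take mirror symmetric kernels $f_k\in L^2(\mathbb{R}_+^m)$ and $g_k\in L^2(\mathbb{R}_+^n)$. Put $X_k=I_q(f_k)$ and $Y_k=I_q(g_k)$, and assume that $\tau_q[X_k^2]\to\sigma_X^2$ and $\tau_q[Y_k^2]\to\sigma_Y^2$, where $\tau_q$ is the vacuum trace. Consider the following three conditions. (The $q$-contractions $\qc{p}$ and the limit law are recalled in Section \ref{s.prelim}.)
\begin{enumerate}
\item[(1)] $\tau_q[(X_k+Y_k)^4]\to(2+q^{m^2})\sigma_X^4+(2+q^{n^2})\sigma_Y^4+(4+2q^{mn})\sigma_X^2\sigma_Y^2$.
\item[(2)] $f_k\qc{p}f_k\to0$ for $1\le p\le m-1$, and $g_k\qc{p}g_k\to0$ for $1\le p\le n-1$.
\item[(3)] $X_k+Y_k$ converges in distribution to the mixed $Q$-Gaussian law with respect to $[\sigma_X,\sigma_Y]$, where $Q=\begin{bmatrix}q^{m^2}&q^{mn}\\ q^{mn}&q^{n^2}\end{bmatrix}$.
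\end{enumerate}

\begin{thm}[Kemp, Miyagawa, {\cite[Theorems 1.5 and 1.6]{KM25}}]\label{t.KM}
Let $m$ and $n$ have opposite parities. Suppose that $q=0$, or that $0<q<1$ and the kernels are fully symmetric. Then {\rm(1)}, {\rm(2)} and {\rm(3)} are equivalent.
\end{thm}

In \cite{KM25}, condition (2) is written with the undeformed contractions. In both cases of Theorem \ref{t.KM}, these are fixed nonzero multiples of the $q$-contractions.

The extension of Theorem \ref{t.KM} to mirror symmetric kernels is left open in \cite[Remark 1.7(2)]{KM25}, and the introduction of that paper also asks about negative $q$. Since then, Chen and Li \cite{CL26} have proved quantitative bounds for two orders of opposite parities at $q=0$. Zhao \cite[Theorem 17.9]{Zhao26} has determined the negative $q$ for which the theorem of \cite{DNN13} holds for fully symmetric kernels in the single chaos of order four. We know of no earlier result on two orders with mirror symmetric kernels and $q\ne0$.

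\subsection{Main Results}

Let $0<|q|<1$. We call a pair of orders $m<n$ {\bf admissible} if
\[ n-m\text{ is odd,}\qquad\text{and}\qquad q>0\ \text{ or }\ m\text{ is even.} \]
For mirror symmetric $f$ and $g$ of orders $m$ and $n$, put $X=I_q(f)$, $Y=I_q(g)$, $\sigma_X^2=\tau_q[X^2]$ and $\sigma_Y^2=\tau_q[Y^2]$. The fourth moment defect is
\[ \kappa(f,g)=\tau_q[(X+Y)^4]-(2+q^{m^2})\sigma_X^4-(2+q^{n^2})\sigma_Y^4-(4+2q^{mn})\sigma_X^2\sigma_Y^2 . \]
Our first theorem says that no extension can go beyond the admissible pairs.

\begin{thm}\label{t.neg}
Let $0<|q|<1$, and suppose that $m<n$ is not admissible. Then there are mirror symmetric $f\in L^2(\mathbb{R}_+^m)$ and $g\in L^2(\mathbb{R}_+^n)$ such that $\kappa(f,g)=0$, although the law of $X+Y$ is not the mixed $Q$-Gaussian law with respect to $[\sigma_X,\sigma_Y]$. Thus {\rm(1)} does not imply {\rm(3)}, even for constant sequences.
\end{thm}

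Theorem \ref{t.KM} covers mirror symmetric kernels at $q=0$. Theorem \ref{t.neg} shows that this case is unstable: for $m$ odd and $n$ even, it fails at every $q<0$, however small. Our second theorem is a converse.

\begin{thm}\label{t.pos}
For each $0<|q|<1$ there are constants $m_0(q)$ and $\delta_q>0$ with the following property. Let $m<n$ be admissible, and assume at least one of the following:
\begin{enumerate}
\item[\rm(a)] $-\frac14<q\le\frac12$;
\item[\rm(b)] $m\ge m_0(q)$;
\item[\rm(c)] $q>0$, and either $m\le2$ or $q^{n-m+1}\le\prod_{l\ge1}\frac{1-q^l}{1+q^l}$.
\end{enumerate}
Then, for all mirror symmetric kernels, with norms taken in the $q$-Fock space,
\begin{equation}\label{e.main}
\kappa(f,g)\ge\delta_q\Big(\sum_{p=1}^{m-1}\|f\qc{p}f\|^2+\sum_{p=1}^{n-1}\|g\qc{p}g\|^2\Big),
\end{equation}
and conditions {\rm(1)}, {\rm(2)} and {\rm(3)} are equivalent.

If $q<0$, $m$ is odd, $n$ is even, and {\rm(a)} or {\rm(b)} holds, then the same conclusions hold for fully symmetric kernels.
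\end{thm}

Let us say that the Fourth Moment Theorem holds for $(m,n)$ if (1) implies (3) for all mirror symmetric sequences as above. The same definition applies to any finite set $S$ of orders, with $Q=(q^{mn})_{m,n\in S}$.

\begin{cor}\label{c.class}
Let $0<|q|<1$, and consider mirror symmetric kernels.
\begin{enumerate}
\item[\rm(i)] If $-\frac14<q\le\frac12$, or if $m\ge m_0(q)$, then the Fourth Moment Theorem holds for $(m,n)$ if and only if this pair is admissible.
\item[\rm(ii)] If $q>0$, it fails for every pair of equal parities and holds for all but finitely many pairs of opposite parities.
\item[\rm(iii)] It fails on every finite set of three or more orders.
\end{enumerate}
\end{cor}

For (ii), observe that only finitely many pairs violate both (b) and (c). For (iii), choose two orders of the same parity and let the other kernels be zero.

As in \cite{KM25}, the proofs start from a polarization identity for the fourth moment (Lemma \ref{l.key}). In it, the part of $\kappa(f,g)$ that comes from the full contraction $h=f\qc{m}g$ is
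\begin{equation}\label{e.kh}
\kappa_h=2\|h+h^*\|^2+4q^{m^2}\|h\|^2 .
\end{equation}
Mirror symmetry allows $h^*=-h\ne0$, and this produces the counterexamples with $q<0$ and $m$ odd. For equal parities, we place the variables of $f$ in the middle of the kernel $g$ in such a way that every contraction $f\qc{p}g$ with $p\ge1$ vanishes. The mixed moments $\tau_q[X^2Y^2]$ and $\tau_q[XYXY]$ then take their $Q$-Gaussian values. However, $\tau_q[XY^3]$ still detects these variables through crossings. These constructions are carried out in Section \ref{s.neg}, and Theorem \ref{t.pos} is proved in Section \ref{s.pos}.

\begin{rem}
\begin{enumerate}
\item Our classification is not complete. For each $q\in(\frac12,1)$, finitely many admissible pairs may remain. For $q\le-\frac14$, Theorem \ref{t.pos} does not cover $m<m_0(q)$. Some restriction is needed there, since for $q\le-\frac12$ the theorem fails for every pair $(2,n)$; see Remark \ref{r.two}.
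\item Our counterexamples use kernels that are only mirror symmetric, and they use $q\neq0$. We make no claim about equal parities for fully symmetric kernels or at $q=0$.
\end{enumerate}
\end{rem}

\section{Preliminaries}\label{s.prelim}

\subsection{$q$-Wigner chaos}
See \cite{BS91,BKS97,DM03} for background. Fix $0<|q|<1$ and $H=L^2(\mathbb{R}_+)$, and write $I=I_q$ and $\tau=\tau_q$. The operator $P_n=\sum_{\pi\in S_n}q^{\mathrm{inv}(\pi)}\pi$ on $H^{\otimes n}$ is positive and invertible. Let $\cH_n$ be $H^{\otimes n}$ with the inner product $\langle\xi,\eta\rangle=\langle\xi,P_n\eta\rangle_{L^2}$, linear in the first variable. From now on, norms and inner products are those of the spaces $\cH_n$ and their Hilbert tensor products.

The involution $f^*(t_1,\ldots,t_n)=\overline{f(t_n,\ldots,t_1)}$ commutes with $P_n$. Hence it is antiunitary on $\cH_n$, and
\[ \Phi(\xi,\eta)=\langle\xi,\eta^*\rangle \]
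is a symmetric bilinear form. We have $I(f)^*=I(f^*)$. The trace $\tau[I(f)I(g)]$ equals $\Phi(f,g)$ for equal orders and $0$ otherwise. The operator norm of $I(f)$ is at most $\|f\|$ times a constant depending on $q$ and the order \cite{B99}. So, for the sequences in this paper, convergence in distribution is the same as convergence of moments.

The mixed $Q$-Gaussian law in condition (3) is defined by its moments \cite[Definition 4.2]{KM25}. Its $r$th moment is a sum over pairings of $\{1,\ldots,r\}$ in which each pair is labelled $m$ or $n$. A pair contributes a factor $\sigma_X^2$ or $\sigma_Y^2$ according to its label. A crossing of two pairs labelled $i$ and $j$ contributes a factor $q^{ij}$. The odd moments vanish, and the fourth moment is the limit in (1).

\subsection{Concatenation and contractions}
Let $\mu\colon\cH_i\otimes\cH_j\to\cH_{i+j}$ be the identity map of the underlying vector spaces. We write $\mu(\xi\otimes\eta)=\xi\eta$. Its adjoint is
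\begin{equation}\label{e.Delta}
\Delta_{i,j}=(P_i\otimes P_j)^{-1}P_{i+j},\qquad
\Delta_{i,j}(h_1\cdots h_{i+j})=\sum_{|S|=i}q^{\mathrm{inv}(S)}\,h_S\otimes h_{S^c},
\end{equation}
where $\mathrm{inv}(S)$ counts the pairs $l<l'$ with $l\notin S$ and $l'\in S$. This is the operator $R^*_{i,i+j}$ of \cite{KM25}. More generally, $\Delta_{a_1,\ldots,a_s}$ denotes the adjoint of the concatenation of $s$ factors. It is a composition of maps of the form \eqref{e.Delta}, with the cuts made in any order.

For $i,j\ge1$, let $\lambda_{i,j}$ be the largest constant such that $\|\mu w\|^2\ge\lambda_{i,j}\|w\|^2$ on $\cH_i\otimes\cH_j$. The involution shows that $\lambda_{i,j}=\lambda_{j,i}$. Put
\[ C_q=\prod_{l\ge1}\frac1{1-|q|^l},\qquad \theta_q=\prod_{l\ge1}\frac{1-|q|^l}{1+|q|^l},\qquad \omega_q=\frac{\theta_q}{1-|q|}. \]
We use the bounds of Dykema and Nica \cite[Lemma 4.1]{DN93}, which do not depend on the dimension:
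\begin{equation}\label{e.DN}
\omega_q\,(1\otimes P_j)\le P_{j+1}\le(1-|q|)^{-1}(1\otimes P_j).
\end{equation}
Part (i) of the next lemma is standard. A uniform bound as in (iii) appears in \cite[Proposition 5.1]{KLW26}; we include a short proof.

\begin{lm}\label{l.mu}
\begin{enumerate}
\item[\rm(i)] $\|\mu\|^2=\|\Delta_{i,j}\|^2\le C_q$.
\item[\rm(ii)] $\lambda_{1,j}\ge1-|q|-\cdots-|q|^j$, and $\lambda_{i,j}\ge\omega_q^i(1-|q|)^{i-1}\ge\theta_q^i$.
\item[\rm(iii)] $\lambda_q:=\inf_{i,j}\lambda_{i,j}>0$.
\item[\rm(iv)] If $|q|\le\frac12$, then $\lambda_{i,j}\ge2\cdot10^{-i}$, and $\lambda_{i,j}\ge|q|^{ij}$ whenever $i<j$.
\end{enumerate}
\end{lm}

\begin{proof}
As a linear map on $H^{\otimes(i+j)}$, the positive operator $\mu^*\mu$ is $\Delta_{i,j}$. Its spectrum is the same for all equivalent norms, so we may estimate it in $L^2$, where permutations are unitary. This gives (i), because $\sum_S|q|^{\mathrm{inv}(S)}\le C_q$. It also gives the first bound in (ii). For the second, iterate \eqref{e.DN} to get $P_{i+j}\ge\omega_q^i(1\otimes P_j)$ and $P_i\le(1-|q|)^{1-i}$.

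For (iii), write $R_l=\Delta_{1,l-1}=\sum_{s=0}^{l-1}q^sT_1\cdots T_s$, where $T_s$ exchanges the factors $s$ and $s+1$. For $i\ge2$,
\[ (R_i\otimes1)\Delta_{i,j}=(1\otimes\Delta_{i-1,j})R_{i+j},\qquad R_{i+j}=R_i\otimes1+q^iT_1\cdots T_i(1\otimes R_j). \]
Hence $\Delta_{i,j}$ is similar to $(1\otimes\Delta_{i-1,j})(1+q^iL)$, where $L=T_1\cdots T_i(R_i^{-1}\otimes R_j)$. We factor $L$ as
\begin{multline*}
\cH_1\otimes\cH_{i-1}\otimes\cH_j\longrightarrow\cH_i\otimes\cH_1\otimes\cH_{j-1}\\
\longrightarrow\cH_1\otimes\cH_i\otimes\cH_{j-1}\longrightarrow\cH_1\otimes\cH_{i-1}\otimes\cH_j .
\end{multline*}
The first map is $(\mu^*)^{-1}\otimes\mu^*$. The second is unitary. The third splits off one factor by $\mu^{-1}$ and attaches it on the right by $\mu$. So $\|L\|\le C_q/\omega_q$ on $\cH_1\otimes\cH_{i-1}\otimes\cH_j$. Since $1/\lambda_{i,j}$ is the spectral radius of $\Delta_{i,j}^{-1}$, we obtain
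\[ \lambda_{i,j}\ge(1-|q|^iC_q/\omega_q)\,\lambda_{i-1,j} \]
as soon as the first factor is positive. These factors have a positive infinite product, and (ii) handles the finitely many smaller $i$.

For (iv), note that $\omega_q=\prod_{l\ge1}\frac{1-|q|^{l+1}}{1+|q|^l}$ decreases in $|q|$. At $|q|=\frac12$ it is at least $\frac12\cdot\frac7{10}\cdot\frac56\cdot(1-\frac3{16})>\frac15$. So (ii) gives $\lambda_{i,j}\ge2\cdot10^{-i}$. This is at least $2^{-ij}$ when $j\ge4$, and also for $(i,j)=(1,3)$ and $(2,3)$. Finally, $\lambda_{1,2}\ge1-|q|-q^2\ge q^2$.
\end{proof}

We identify $\cH_i\otimes\cH_j$ with the Hilbert--Schmidt operators from $\cH_j$ to $\cH_i$, by $(\xi\otimes\eta)\zeta=\Phi(\eta,\zeta)\xi$. Then $(\xi\otimes\eta)^*=\eta^*\otimes\xi^*$, and so $\mu(w^*)=(\mu w)^*$. The transpose is $(\xi\otimes\eta)^t=\eta\otimes\xi$. Since $w^t$ is $w^*$ conjugated by the involution, transposition preserves norms and positivity. Thus
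\begin{equation}\label{e.tr}
|\Tr(w\tilde w^t)|\le\|w\|\,\|\tilde w\|,\qquad\text{and}\qquad\Tr(AB^t)\ge0\ \text{ for }A,B\ge0 .
\end{equation}
The product formula \cite{DM03}, in the form given in \cite[Section 2.3]{KM25}, reads
\[ I(f)I(g)=\sum_{p=0}^{m\wedge n}I(f\qc{p}g),\qquad f\qc{p}g=\mu\big((\Delta_{m-p,p}f)(\Delta_{p,n-p}g)\big), \]
for $f\in\cH_m$ and $g\in\cH_n$, where the two factors are composed as operators.

Now let $f$ and $g$ be mirror symmetric, with $m<n$. Put $F_b=\Delta_{m-b,b}f$ and $G_b=\Delta_{n-b,b}g$. Then $F_b^*=F_{m-b}$ and $G_b^*=G_{n-b}$. Define
\[ A_b=F_b^*F_b\ge0,\qquad B_b=G_b^*G_b\ge0,\qquad W_b=F_bG_b^* . \]
With this notation,
\[ f\qc{m-b}f=\mu A_b,\qquad g\qc{n-b}g=\mu B_b,\qquad f\qc{b}g=\mu W_b,\qquad h=W_m . \]
We also have
\begin{equation}\label{e.AB}
\begin{gathered}
\|A_b\|=\|A_{m-b}\|,\qquad\|B_b\|=\|B_{n-b}\|,\\
\|W_b\|^2=\Tr(A_bB_b)\le\|A_b\|\,\|B_b\| .
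\end{gathered}
\end{equation}
Finally, set
\[ \alpha=\sum_{b=1}^{m-1}\|A_b\|^2,\qquad\beta=\sum_{b=1}^{n-1}\|B_b\|^2 . \]
By Lemma \ref{l.mu}, condition (2) says exactly that $\alpha+\beta\to0$.

\subsection{Diagrams}
Let $g_v\in\cH_{n_v}$ for $v=1,\ldots,r$. A {\em diagram} is a symmetric matrix $\ba=(a_{uv})$ of nonnegative integers with zero diagonal and row sums $n_v$. We view it as a multigraph on the cyclically ordered vertices $1,\ldots,r$, and put
\[ \mathrm{cr}(\ba)=\sum_{u<u'<v<v'}a_{uv}a_{u'v'} . \]
At the vertex $v$ we place the tensor
\[ \Delta_{a_{v,v-1},\,a_{v,v-2},\,\ldots,\,a_{v,v+1}}\,g_v\qquad\text{(indices modulo $r$).} \]
It has one slot for each other vertex, in the order $v-1,v-2,\ldots,v+1$. For each $u<v$, we use $\Phi$ to contract the slot of $u$ assigned to $v$ with the slot of $v$ assigned to $u$. Let $D_\ba(g_1,\ldots,g_r)$ be the resulting number, multiplied by $q^{\mathrm{cr}(\ba)}$.

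Contracting two tensors along any set of slots gives a tensor whose norm is at most the product of their norms. Therefore
\begin{equation}\label{e.CS}
|D_\ba(g_1,\ldots,g_r)|\le C_q^{r^2}\|g_1\|\cdots\|g_r\| .
\end{equation}
It is also clear from the definition that $D_\ba$ is unchanged when the diagram and the kernels are rotated together. For mirror symmetric kernels, reflecting them replaces $D_\ba$ by its complex conjugate.

\begin{lm}\label{l.diag}
We have $\tau[I(g_1)\cdots I(g_r)]=\sum_\ba D_\ba(g_1,\ldots,g_r)$. For $r=4$, the diagrams with $a_{12}=p$ contribute $\Phi(g_1\qc{p}g_2,\,g_3\qc{p'}g_4)$, where $p'$ is such that the two contractions have the same order.
\end{lm}

\begin{proof}
By \cite[Theorem 2.7]{DNN13}, the trace equals $\sum_\pi q^{\mathrm{Cr}(\pi)}\int_\pi g_1\otimes\cdots\otimes g_r$. Here $\pi$ runs over the pairings of all the variables with no pair inside one kernel, and $\int_\pi$ identifies paired variables and integrates them. Collect the pairings with $a_{uv}$ pairs between $g_u$ and $g_v$. Such a pairing is given by a distribution of the variables of each $g_v$ among its slots, together with a bijection between each two matched slots.

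There are three kinds of crossings. Two pairs involving four distinct kernels cross when these kernels interlace; this accounts for $q^{\mathrm{cr}(\ba)}$. Two pairs sharing only the kernel $g_v$ cross when their variables in $g_v$ appear in the order opposite to that of their slots. By \eqref{e.Delta}, summing over the distributions therefore produces the tensor placed at $v$. Two pairs joining the same two kernels cross when they are not nested, so summing over the bijections produces $\Phi$.

By \cite[Lemmas 2.5 and 2.6]{DNN13}, the pairings with exactly $p$ pairs between $g_1$ and $g_2$ contribute $\tau[I(g_1\qc{p}g_2)I(g_3)I(g_4)]$. The second claim now follows from the product formula.
\end{proof}

\section{Proof for non-admissible orders}\label{s.neg}

The lemma below is used in both main proofs. The splitting \eqref{e.split}, and the idea of completing the square in $h+h^*$, come from \cite[Lemmas 3.1 and 4.1]{KM25}. What we add is an exact evaluation of each term without full symmetry.

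\begin{lm}\label{l.key}
Let $f\in\cH_m$ and $g\in\cH_n$ be mirror symmetric, with $m<n$. Then
\begin{equation}\label{e.split}
\kappa(f,g)=\kappa_X+\kappa_Y+\kappa_{X,Y}+4\tau[X^3Y]+4\tau[XY^3],
\end{equation}
and the last two terms vanish if $n-m$ is odd. Here
\begin{equation}\label{e.kX}
\kappa_X=\tau[X^4]-(2+q^{m^2})\sigma_X^4=\sum_{b=1}^{m-1}\Big(\|\mu A_b\|^2+q^{b^2}\Tr(A_bA_b^t)\Big),
\end{equation}
the term $\kappa_Y$ is given by the same formula with $n$ and $B_b$, and
\begin{multline}\label{e.kXY}
\kappa_{X,Y}=\kappa_h+\sum_{b=1}^{m-1}\Big(4\|\mu W_b\|^2+2\re\langle\mu W_b,(\mu W_b)^*\rangle\\
+2q^{(m-b)(n-b)}\re\Tr(W_bW_b^t)+4q^{b^2}\Tr(A_bB_b^t)\Big),
\end{multline}
with $\kappa_h$ as in \eqref{e.kh}.
\end{lm}

\begin{proof}
The disconnected diagrams on four vertices add up to the $Q$-Gaussian fourth moment. So $\kappa(f,g)$ is the sum of the connected ones. By traciality we get \eqref{e.split}, where $\kappa_{X,Y}$ is the connected part of $4\tau[YXXY]+2\tau[XYXY]$. If $n-m$ is odd, then $X^3Y$ and $XY^3$ have odd total order, and hence no diagrams.

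The row sums force the remaining diagrams to have the forms in the following table. The last column names the real part of $D_\ba$.
\[
\begin{array}{c|ccccc|c}
\text{kernels}&a_{12}=a_{34}&a_{23}&a_{14}&a_{13}&a_{24}&\\ \hline
f,f,f,f&a&b&b&c&c&T_f(a,b,c)\\
g,f,f,g&a&m-a-c&n-a-c&c&c&V(a,c)\\
f,g,f,g&a&b&b&m-a-b&n-a-b&U(a,b)
\end{array}
\]
In the first row $a+b+c=m$, and $T_g$ is defined in the same way with $a+b+c=n$. The disconnected diagrams are $V(0,0)$, $U(0,0)$, and the $T$'s with two zero arguments. Writing $\sum'$ for sums over connected diagrams, we have
\[ \kappa_X={\sum}'T_f,\qquad\kappa_Y={\sum}'T_g,\qquad\kappa_{X,Y}=4{\sum}'V+2{\sum}'U . \]
Rotation and reflection give
\begin{equation}\label{e.sym}
T_f(a,b,c)=T_f(b,a,c),\qquad U(a,b)=U(b,a).
\end{equation}
Lemma \ref{l.diag}, applied after a rotation in the last case, gives
\begin{equation}\label{e.rows}
\begin{aligned}
\sum_{b+c=m-a}T_f(a,b,c)&=\|\mu A_{m-a}\|^2,&\sum_cV(a,c)&=\|\mu W_a\|^2,\\
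\sum_bU(a,b)&=\re\langle\mu W_a,(\mu W_a)^*\rangle,&\sum_{a+c=l}V(a,c)&=\langle\mu A_l,\mu B_l\rangle .
\end{aligned}
\end{equation}
This accounts for all terms with $a\ge1$.

When $a=0$, we first contract vertex $2$ with vertex $3$, and vertex $4$ with vertex $1$. This leaves two tensors, each with two slots. The edges $24$ and $13$ then join left slot to left slot and right slot to right slot, which is the pairing $(w,\tilde w)\mapsto\Tr(w\tilde w^t)$. In the three rows of the table, the two tensors are $(A_c,A_c)$, $(A_c,B_c)$ and $(W_b^*,W_b^*)$, respectively. Hence
\begin{equation}\label{e.cycles}
\begin{gathered}
T_f(0,m-c,c)=q^{c^2}\Tr(A_cA_c^t),\qquad V(0,c)=q^{c^2}\Tr(A_cB_c^t),\\
U(0,b)=q^{(m-b)(n-b)}\re\Tr(W_bW_b^t).
\end{gathered}
\end{equation}
Finally, $A_m=f\otimes f=A_m^t$, so $V(0,m)=q^{m^2}\|h\|^2$ by \eqref{e.AB}. Also $V(m,0)=\|h\|^2$ and $U(0,m)=U(m,0)=\re\langle h,h^*\rangle$. These four diagrams contribute $\kappa_h$. Adding the others gives \eqref{e.kX} and \eqref{e.kXY}.
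\end{proof}

To build the examples, fix a real orthonormal basis of $H$. We call its elements {\em letters} and their concatenations {\em words}. Different symbols below denote different letters. For $w\in H^{\otimes l}$, put
\[ \wh w=P_l^{-1}w . \]
If $w$ is a word, then $\wh w$ is a linear combination of its rearrangements, and $\wh w^{\,*}$ is the hat of the reversed word. By \eqref{e.Delta}, these vectors are simply cut in two by $\Delta$:
\begin{equation}\label{e.cut}
\Delta_{i,j}\,\wh{ww'}=\wh w\otimes\wh{w'}\qquad(w\in H^{\otimes i},\ w'\in H^{\otimes j}).
\end{equation}
This makes diagrams easy to evaluate. Given words $w_1,\ldots,w_r$ and a diagram $\ba$, cut each $w_v$ into consecutive pieces $w_{v,v-1}w_{v,v-2}\cdots w_{v,v+1}$ of lengths $a_{v,v-1},\ldots,a_{v,v+1}$. Then
\begin{equation}\label{e.words}
D_\ba(\wh w_1,\ldots,\wh w_r)=q^{\mathrm{cr}(\ba)}\prod_{u<v}\Phi(\wh w_{uv},\wh w_{vu}).
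\end{equation}
A factor vanishes unless $w_{uv}$ is a rearrangement of $w_{vu}$. If both pieces equal $x^l$ for a letter $x$, the factor is $1/[l]_q!>0$, where $[l]_q!=\prod_{i=1}^l\frac{1-q^i}{1-q}$.

\begin{lm}\label{l.negative}
If $m<n$ is not admissible, then $\kappa(f,g)<0$ for some mirror symmetric $f\in\cH_m$ and $g\in\cH_n$ that involve only finitely many letters.
\end{lm}

\begin{proof}
In both cases below we take
\[ f=s\,f_0,\qquad f_0=N^{-1/2}\sum_{i=1}^N\wh{e_i^{\,m}},\qquad s>0 . \]
The norm of $f_0$ does not depend on $N$. For $1\le b\le m-1$, formula \eqref{e.cut} gives
\[ A_b=\frac{s^2}{N\,[m-b]_q!}\sum_{i=1}^N\wh{e_i^{\,b}}\otimes\wh{e_i^{\,b}} . \]
Hence $\|A_b\|=O(s^2N^{-1/2})$ and $\kappa_X=O(s^4/N)$. Here and below, implied constants depend only on $q$, $m$ and $n$.

\smallskip
{\em Case 1: $n=m+2d$ with $d\ge1$.} Take $g=g_0+\varepsilon g_1$, where $\varepsilon\in[-1,1]$ and
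\[ g_0=\wh{x^dz^{m+d}}+\wh{z^{m+d}x^d},\qquad g_1=N^{-1/2}\sum_{i=1}^N\wh{x^de_i^{\,m}x^d}. \]
Both kernels are mirror symmetric, and their norms do not depend on $N$. So $\kappa_Y=O(1)$.

Every word displayed in $g_0$ and $g_1$ begins and ends with $x$ or $z$, and these letters do not occur in $f$. By \eqref{e.cut}, it follows that $W_b=0$ and $\Tr(A_bB_b^t)=0$ for $1\le b\le m$. Thus $\kappa_{X,Y}=0$. Also $\tau[X^3Y]=0$, because the letters $x$ and $z$ cannot be matched.

Next we expand $\tau[I(f_0)Y^3]$ in powers of $\varepsilon$. The constant term is zero, since $g_0$ contains no $e_i$. In the linear term, all $m$ letters of $f_0$ must be matched with a single piece of $g_1$. If $g_1$ is at vertex $2$ or $4$, this piece is a prefix or a suffix. It then contains $x$, and the contribution vanishes.

For the order $(f_0,g_0,g_1,g_0)$, the piece must be the middle block $e_i^{\,m}$. This forces
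\[ a_{13}=m,\qquad a_{23}=a_{34}=d,\qquad a_{24}=m+d . \]
It also forces the word $z^{m+d}x^d$ at vertex $2$ and the word $x^dz^{m+d}$ at vertex $4$. By \eqref{e.words}, and by \eqref{e.CS} for the higher powers of $\varepsilon$,
\[ \tau[I(f_0)Y^3]=\gamma\varepsilon+O(\varepsilon^2),\qquad\gamma=\frac{q^{m(m+d)}}{[m]_q!\,([d]_q!)^2\,[m+d]_q!}\ne0 . \]
Fix a small $\varepsilon\ne0$ of sign opposite to $\gamma$, so that this trace is at most $-|\gamma\varepsilon|/2$ for every $N$. Then \eqref{e.split} gives
\[ \kappa(f,g)\le O(s^4/N)+O(1)-2s|\gamma\varepsilon| . \]
This is negative if we first choose $s$ large and then $N$ large.

\smallskip
{\em Case 2: $q<0$, and both $m$ and $d=n-m$ are odd.} Take the mirror symmetric kernel
\[ g=\sqrt{-1}\;N^{-1/2}\sum_{i=1}^N\Big(\wh{e_i^{\,m}z^d}-\wh{z^de_i^{\,m}}\Big). \]
Its norm does not depend on $N$, so $\kappa_Y=O(1)$ and $\|B_b\|=O(1)$. By \eqref{e.cut},
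\[ h=\frac{\sqrt{-1}\,s}{[m]_q!}\,\wh{z^d},\qquad\text{so that}\qquad h^*=-h . \]
By \eqref{e.tr} and \eqref{e.AB}, each summand in \eqref{e.kXY} is $O(\|A_b\|\,\|B_b\|)=O(s^2N^{-1/2})$. Therefore
\[ \kappa(f,g)=\frac{4q^{m^2}s^2}{([m]_q!)^2\,[d]_q!}+O(1)+O(s^2N^{-1/2})+O(s^4/N). \]
Since $q^{m^2}<0$, the same order of choices makes this negative.
\end{proof}

It remains to raise the defect to exactly zero without reaching the $Q$-Gaussian law. For $u\in\cH_n$, let $K_r(u)$ be the sum of $D_\ba(u,\ldots,u)$ over the connected diagrams on $r$ vertices. This is a homogeneous polynomial of degree $r$ in $u$.

\begin{lm}\label{l.aux}
Let $n\ge2$. Put $r=3$ if $n$ is even, and $r=6$ if $n$ is odd. There is a mirror symmetric $u\in\cH_n$, involving finitely many letters, with $K_4(u)>0$ and $K_r(u)\ne0$.
\end{lm}

\begin{proof}
Let $\zeta=x+\sqrt{-1}\,y$, which is orthogonal to $\bar\zeta$. The kernel $u_0=\wh{\zeta z^{n-2}\bar\zeta}$ is mirror symmetric. For $1\le b\le n-1$, its operator $B_b$ is a positive multiple of $\wh{\zeta z^{b-1}}\otimes\wh{z^{b-1}\bar\zeta}$. The two factors are orthogonal, so $\Tr(B_bB_b^t)=0$. By \eqref{e.kX}, we get $K_4(u_0)>0$.

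Next we check that $K_r$ is not identically zero. If $n$ is even, then \eqref{e.words} gives $K_3(\wh{z^n})=([n/2]_q!)^{-3}$.

If $n\ge3$ is odd, take letters $x_v$ and $y_v$ for $v\in\mathbb{Z}/6\mathbb{Z}$, all distinct except that $y_v=y_{v+3}$. Put $w_v=x_{v-1}\,y_v^{\,n-2}\,x_v$. We compute the coefficient of $\prod_vt_v$ in $K_6(\sum_vt_v\wh w_v)$. It is a sum over the arrangements of the six words on a circle. Each letter occurs in exactly two words. So the diagram must join $w_v$ to $w_{v\pm1}$ and $w_{v+3}$, and it is connected.

By \eqref{e.words}, an arrangement contributes only if $w_v,w_{v+1},w_{v+3},w_{v-1}$ appear in this cyclic order for every $v$. Apply this condition at $v$ and at $v+3$. It shows that the arc from $w_v$ to $w_{v+3}$ contains $w_{v+1}$ and $w_{v+2}$, and no other word. The condition at $v+1$ shows that $w_{v+1}$ comes first. So only the six rotations of the natural order contribute, and the coefficient is
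\[ 6\,q^{3(n-2)^2}([n-2]_q!)^{-3}\ne0 . \]

Let $\mathcal{V}$ be the span of all words of length $n$ in the letters used above. The mirror symmetric elements form a real form of $\mathcal{V}$. Hence $K_r\ne0$ on a dense subset of this real form, while $K_4>0$ on a neighborhood of $u_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.neg}]
Take $f,g$ from Lemma \ref{l.negative} and $u$ from Lemma \ref{l.aux}. Let $u_1,\ldots,u_6$ be copies of $u$ written in new, pairwise disjoint sets of letters. For $t\in\mathbb{R}^6$, put
\[ g_t=g+\sum_it_iu_i,\qquad Z_t=I(f)+I(g_t),\qquad p_l=\sum_it_i^l . \]
Expand the moments of $Z_t$ by Lemma \ref{l.diag}. A term vanishes if it has an edge between two kernels with disjoint letters. So each connected component uses either only $f$ and $g$, or only one of the $u_i$. Summing over $i$, a component of the second kind with $l$ vertices depends on $t$ only through a factor $p_l$. It follows that
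\begin{align*}
\|g_t\|^2&=\|g\|^2+\|u\|^2p_2,&\kappa(f,g_t)&=\kappa(f,g)+K_4(u)p_4,\\
\tau[Z_t^3]&=\tau[Z_0^3]+K_3(u)p_3,&\tau[Z_t^6]&=\Psi(p_2,p_3,p_4)+K_6(u)p_6,
\end{align*}
for some polynomial $\Psi$. Put $\rho=-\kappa(f,g)/K_4(u)>0$. Then $\kappa(f,g_t)=0$ whenever $p_4=\rho$.

If $n$ is even, take $t=(\pm\rho^{1/4},0,\ldots,0)$. For at least one of the two signs, the third moment of $Z_t$ is nonzero, so $Z_t$ is not $Q$-Gaussian.

If $n$ is odd, compare the two vectors
\[ (\rho/36)^{1/4}\,(0,0,\sqrt3,-\sqrt3,\sqrt3,-\sqrt3)\quad\text{and}\quad(\rho/36)^{1/4}\,(1,-1,1,-1,2,-2). \]
They have the same $p_2$, and both have $p_3=0$ and $p_4=\rho$. Their values of $p_6$ differ, because $108\ne132$. The two resulting sums have the same $[\sigma_X,\sigma_Y]$ and zero defect, but different sixth moments. So at least one of them does not have the mixed $Q$-Gaussian law.
\end{proof}

\begin{rem}\label{r.two}
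For $f=z^2$, formula \eqref{e.kX} gives $\kappa_X=(1+q)^4(1+2q)$. If $q<-\frac12$, the preceding proof applies to $(f,0)$, and the Fourth Moment Theorem fails for every pair $(2,n)$. At $q=-\frac12$, the kernel $f$ is itself the counterexample of \cite[Remark 3.3]{DNN13}.
\end{rem}

\section{Proof for admissible orders}\label{s.pos}

Formula \eqref{e.kXY} is effective when $|q|$ is small or $n-m$ is large. For large $m$ we rearrange the sum of diagrams instead. The linear weights below are modelled on the classical formula for the fourth cumulant of a multiple integral, see \cite[Lemma 5.2.4]{NPbook}. In our setting they leave an error of order $1/m$. Put $S_q=\sum_{c\ge1}c\,|q|^{c^2}$.

\begin{lm}\label{l.weights}
Let $f\in\cH_m$ and $g\in\cH_n$ be mirror symmetric, with $m<n$ and $n-m$ odd. Then
\begin{multline}\label{e.weights}
\kappa(f,g)=2\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)\|\mu(A_l+B_l)\|^2
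+2\sum_{l=1}^{n-1}\Big[\Big(1-\frac ln\Big)-\Big(1-\frac lm\Big)_+\Big]\|\mu B_l\|^2\\
+2\sum_{a=1}^{m-1}\frac am\,\|\mu W_a+(\mu W_a)^*\|^2+\kappa_h+E,
\end{multline}
where $|E|\le8C_q^2S_q(\alpha+\beta)/m$.
\end{lm}

\begin{proof}
Multiply $T_f(a,b,c)$ by $1=(a+b+c)/m$. Multiply $U(a,b)$ by $1=(a+b+(m-a-b))/m$, and $V(a,c)$ by $1=((m-a-c)+a+c)/m$. Using \eqref{e.sym} and \eqref{e.rows}, we obtain
\begin{align*}
{\sum}'T_f&=2\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)\|\mu A_l\|^2+\frac1m{\sum}'c\,T_f,\\
{\sum}'U&=2\sum_{a=1}^m\frac am\re\langle\mu W_a,(\mu W_a)^*\rangle+\frac1m{\sum}'(m-a-b)\,U,\\
{\sum}'V&=\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)\langle\mu A_l,\mu B_l\rangle+\sum_{a=1}^m\frac am\|\mu W_a\|^2+\frac1m{\sum}'c\,V .
\end{align*}
The first formula also holds for $T_g$, with $n$ and $B_l$. Insert these into $\kappa(f,g)=\sum'T_f+\sum'T_g+4\sum'V+2\sum'U$ and complete the squares. The terms with $a=m$, together with $4V(0,m)$, make up $\kappa_h$. This gives \eqref{e.weights} with
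\[ E=\frac1m{\sum}'c\,T_f+\frac1n{\sum}'c\,T_g+\frac4m\sum_{(a,c)\ne(0,m)}c\,V(a,c)+\frac2m{\sum}'(m-a-b)\,U . \]

To bound a diagram with $a\ge1$, first contract vertex $1$ with vertex $2$, and vertex $3$ with vertex $4$. Each of the two resulting tensors is the image of $A_{m-a}$, $B_{n-a}$, $W_a$ or $W_a^*$ under a map $\Delta\otimes\Delta$, which has norm at most $C_q$. Therefore
\begin{gather*}
|T_f(a,b,c)|\le C_q^2|q|^{c^2}\|A_a\|^2,\qquad|T_g(a,b,c)|\le C_q^2|q|^{c^2}\|B_a\|^2,\\
|V(a,c)|\le C_q^2|q|^{c^2}\|W_a\|^2,\qquad|U(a,b)|\le C_q^2|q|^{(m-a-b)^2}\|W_a\|^2 .
\end{gather*}
A term of $E$ with nonzero coefficient has $a\le m-1$, or $a\le n-1$ in the case of $T_g$. The terms $T$ and $U$ with $a=0$ have $b\ge1$. By \eqref{e.sym}, they at most double the bounds for $a\ge1$. For $1\le c\le m-1$, formula \eqref{e.cycles} gives $|V(0,c)|\le|q|^{c^2}\|A_c\|\,\|B_c\|$. Finally, by \eqref{e.AB},
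\[ \sum_{a=1}^{m-1}\|W_a\|^2\le\sum_{a=1}^{m-1}\|A_a\|\,\|B_a\|\le\frac{\alpha+\beta}2 . \]
So the $T$, $V$ and $U$ parts of $E$ are bounded by $2$, $4$ and $2$ times $C_q^2S_q(\alpha+\beta)/m$, respectively.
\end{proof}

From now on, $m_0(q)=16C_q^2S_q/\lambda_q$.

\begin{lm}\label{l.lower}
Let $f\in\cH_m$ and $g\in\cH_n$ be mirror symmetric, with $m<n$ and $n-m$ odd. Assume one of {\rm(a)}, {\rm(b)}, {\rm(c)} of Theorem \ref{t.pos}. Then
\[ \kappa(f,g)\ge\kappa_h+\delta(\alpha+\beta), \]
where $\delta>0$ depends only on $q$.
\end{lm}

\begin{proof}
Assume (b). Since $A_l$ and $B_l$ are positive operators,
\[ \|\mu(A_l+B_l)\|^2\ge\lambda_q\|A_l+B_l\|^2\ge\lambda_q\big(\|A_l\|^2+\|B_l\|^2\big). \]
The bracket in \eqref{e.weights} is nonnegative. So the first two sums there add up to at least
\[ 2\lambda_q\sum_{l=1}^{m-1}\Big(1-\frac lm\Big)\|A_l\|^2+2\lambda_q\sum_{l=1}^{n-1}\Big(1-\frac ln\Big)\|B_l\|^2=\lambda_q(\alpha+\beta). \]
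The equality uses the symmetries in \eqref{e.AB}. The third sum is nonnegative, and $|E|\le\lambda_q(\alpha+\beta)/2$. So $\delta=\lambda_q/2$ works.

For (a) and (c), we return to Lemma \ref{l.key}. By the Cauchy--Schwarz inequality and \eqref{e.tr},
\begin{multline}\label{e.direct}
\kappa(f,g)\ge\kappa_h+\sum_{b=1}^{n-1}\Big(\|\mu A_b\|^2+\|\mu B_b\|^2+q^{b^2}\Theta_b\Big)\\
+2\sum_{b=1}^{m-1}\Big(\lambda_{m-b,n-b}-|q|^{(m-b)(n-b)}\Big)\|W_b\|^2 .
\end{multline}
Here $\Theta_b=\Tr(A_bA_b^t+B_bB_b^t+4A_bB_b^t)$. For the rest of this proof, terms containing $A_b$ are omitted when $b\ge m$. Again by \eqref{e.tr},
\[ 0\le\Theta_b\le3\big(\|A_b\|^2+\|B_b\|^2\big). \]

The last sum in \eqref{e.direct} is empty if $m=1$. It is nonnegative if $|q|\le\frac12$, by Lemma \ref{l.mu}(iv). It is also nonnegative if $|q|^{n-m+1}\le\theta_q$, because then $\lambda_{m-b,n-b}\ge\theta_q^{m-b}\ge|q|^{(m-b)(n-b)}$. If $q>0$, each of these three cases gives the claim with $\delta=\lambda_q$.

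Now let $q>0$ and $m=2$. The last sum in \eqref{e.direct} is at least
\[ -2q\|W_1\|^2\ge-q\big(\|A_1\|^2+\|B_1\|^2\big). \]
On the other hand, $\|\mu A_1\|^2=\|A_1\|^2+q\Tr(A_1A_1^t)\ge\|A_1\|^2$, and the same holds for $B_1$. So $\delta=\min(\lambda_q,1-q)$ works.

Finally, let $-\frac14<q<0$. The last sum in \eqref{e.direct} is nonnegative. In the first sum, the term of index $b$ is at least $\delta^{(b)}(\|A_b\|^2+\|B_b\|^2)$, where $\delta^{(b)}=\lambda_{b,b}$ for even $b$ and $\delta^{(b)}=\lambda_{b,b}-3|q|^{b^2}$ for odd $b$. By Lemma \ref{l.mu},
\[ \delta^{(1)}\ge1-4|q|>0,\qquad\delta^{(b)}\ge2\cdot10^{-b}-3\cdot64^{-b}>0\quad(b\ge3\text{ odd}). \]
Moreover, $\liminf_b\delta^{(b)}\ge\lambda_q$. So $\delta=\inf_b\delta^{(b)}$ is positive.
\end{proof}

The remaining implications need no assumption on parity or on the sign of $q$.

\begin{lm}\label{l.conv}
For all $0<|q|<1$, all $m<n$, and mirror symmetric kernels, {\rm(2)} implies {\rm(3)}, and {\rm(3)} implies {\rm(1)}.
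\end{lm}

\begin{proof}
The operators $X_k+Y_k$ are uniformly bounded, so (3) implies (1).

Assume (2), and expand $\tau[(X_k+Y_k)^r]$ by Lemma \ref{l.diag}. Consider a diagram in which some vertex $v$ has at least two neighbors. Suppose that $v$ carries $f_k$; the case of $g_k$ is the same. Let the last nonempty slot of $v$ have size $b$ and lead to the vertex $u$. Then $1\le b\le m-1$, and the tensor at $v$ has the form $(\Delta\otimes1)F_b$.

Contracting $v$ with $u$ along this slot amounts to composing $F_b$ with a Hilbert--Schmidt operator of bounded norm, and then applying the bounded map $\Delta$. The result has norm at most a constant times
\[ \|F_b\|_{\mathrm{op}}=\|A_b\|_{\mathrm{op}}^{1/2}\le\|A_b\|^{1/2}\longrightarrow0 . \]
The tensors at all other vertices are bounded, so the value of the diagram tends to $0$.

In every other diagram, each vertex has exactly one neighbor. Such a diagram is a pairing of $\{1,\ldots,r\}$ that matches vertices of equal order. Each pair contributes $\|f_k\|^2$ or $\|g_k\|^2$, and each crossing between pairs of orders $i$ and $j$ contributes $q^{ij}$. The sum of these terms converges to the $r$th moment of the mixed $Q$-Gaussian law.
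\end{proof}

\begin{proof}[Proof of Theorem \ref{t.pos}]
If the pair is admissible, then $q^{m^2}>0$, and so $\kappa_h\ge0$. If instead $f$ and $g$ are fully symmetric, then $h$ is real and symmetric. In that case $h^*=h$, and $\kappa_h=(8+4q^{m^2})\|h\|^2\ge0$.

In both cases, Lemma \ref{l.lower} gives $\kappa(f,g)\ge\delta(\alpha+\beta)$. By Lemma \ref{l.mu}(i), this implies \eqref{e.main} with $\delta_q=\delta/C_q$. Condition (1) says that $\kappa(f_k,g_k)\to0$, so it implies (2). Lemma \ref{l.conv} gives the other two implications.
\end{proof}

\begin{rem}
For mirror symmetric kernels, the $q$-contractions in (2) cannot be replaced by the undeformed ones. Take $f=N^{-1/2}\sum_{i=1}^Ne_ize_i$. Its undeformed contractions of orders $1$ and $2$ have $L^2$ norm $N^{-1/2}$. But \eqref{e.Delta} gives $\langle A_1z,z\rangle=q^2(1+q)$ for every $N$. For $q>0$, formula \eqref{e.kX} then shows that $\kappa_X$ stays bounded away from zero.
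\end{rem}

\begin{thebibliography}{KNPS12}

\bibitem[BKS25]{BKS25} A.~Basse-O'Connor, D.~Kramer-Bang and C.~Svendsen, \emph{Fourth-moment theorems for sums of multiple integrals}, arXiv:2502.03596.

\bibitem[Bo\.z99]{B99} M.~Bo\.zejko, \emph{Ultracontractivity and strong Sobolev inequality for $q$-Ornstein--Uhlenbeck semigroup $(-1<q<1)$}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{2} (1999), 203--220.

\bibitem[BKS97]{BKS97} M.~Bo\.zejko, B.~K\"ummerer and R.~Speicher, \emph{$q$-Gaussian processes: non-commutative and classical aspects}, Comm. Math. Phys. \textbf{185} (1997), 129--154.

\bibitem[BS91]{BS91} M.~Bo\.zejko and R.~Speicher, \emph{An example of a generalized Brownian motion}, Comm. Math. Phys. \textbf{137} (1991), 519--531.

\bibitem[CL26]{CL26} Z.~Chen and X.-D.~Li, \emph{Fourth-moment theorems for sums of multiple Wigner integrals}, arXiv:2611.11415.

\bibitem[DNN13]{DNN13} A.~Deya, S.~Noreddine and I.~Nourdin, \emph{Fourth moment theorem and $q$-Brownian chaos}, Comm. Math. Phys. \textbf{321} (2013), 113--134; arXiv:1202.2545.

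\bibitem[DM03]{DM03} C.~Donati-Martin, \emph{Stochastic integration with respect to $q$ Brownian motion}, Probab. Theory Related Fields \textbf{125} (2003), 77--95.

\bibitem[DN93]{DN93} K.~Dykema and A.~Nica, \emph{On the Fock representation of the $q$-commutation relations}, J. Reine Angew. Math. \textbf{440} (1993), 201--212; arXiv:funct-an/9302006.

\bibitem[KM25]{KM25} T.~Kemp and A.~Miyagawa, \emph{Double $q$-Wigner chaos and the fourth moment}, arXiv preprint, November 2025.

\bibitem[KNPS12]{KNPS12} T.~Kemp, I.~Nourdin, G.~Peccati and R.~Speicher, \emph{Wigner chaos and the fourth moment}, Ann. Probab. \textbf{40} (2012), 1577--1635.

\bibitem[KLW26]{KLW26} M.~Kumar, X.-Q.~Lu and S.~Wang, \emph{Selflessness of $q$-Araki--Woods $C^*$-algebras}, arXiv:2611.39154.

\bibitem[NP12]{NPbook} I.~Nourdin and G.~Peccati, \emph{Normal approximations with Malliavin calculus}, Cambridge Tracts in Mathematics 192, Cambridge University Press, 2012.

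\bibitem[NP05]{NP05} D.~Nualart and G.~Peccati, \emph{Central limit theorems for sequences of multiple stochastic integrals}, Ann. Probab. \textbf{33} (2005), 177--193.

\bibitem[Zha26]{Zhao26} G.~Zhao, \emph{Stochastic operator algebras: intrinsic cumulant geometry}, arXiv:2606.29292.

\end{thebibliography}

\end{document}
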